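# WHEN THE ORDINARY INFIMUM SUFFICES IN THE CLARKE–LEDYAEV MEAN VALUE INEQUALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Clarke–Ledyaev inequality compares $f(x)$ with the values of $f$ on small enlargements of a closed bounded convex set $Y$, for $f$ bounded below near the drop $[x,Y]$. For smooth subdifferentials in Banach spaces with a smooth equivalent norm, we find all pairs $(x,Y)$ for which $Y$ need not be enlarged. For continuous functions, the condition is that $Y$ be compact or that $[x,Y]$ have an interior point. For lower semicontinuous functions, it is a compactness condition on the rays from $x$ that graze $Y$. In the same setting we determine the closed convex cones at whose vertex the strong fuzzy multiplier rule holds for all continuous, or all lower semicontinuous, objectives.

Throughout, $X\ne\{0\}$ is a real Banach space and $B_X$ is its closed unit ball. Lower semicontinuous functions take values in $\mathbb R\cup\{+\infty\}$, while continuous functions are real valued. Fix a notion of smoothness $\beta$, such as Gâteaux, Fréchet or Hölder smoothness (see [P], [VZ]). If $f$ is finite at $z$, then $D_\beta f(z)$ consists of the derivatives $\nabla g(z)$ of the locally Lipschitz $\beta$-smooth functions $g$ for which $z$ is a local minimizer of $f-g$.

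The letter $Y$ always denotes a nonempty closed bounded convex subset of $X$. For $x\in X$, the *drop*
$$[x,Y]=\{x+t(y-x):0\le t\le1,\ y\in Y\}$$
is again closed, bounded and convex. Clarke and Ledyaev [CL] proved the following inequality in Hilbert space. The version below is due to Zhu [Z]; see also [VZ, Theorem 5].

**Theorem 0.** *Assume that $X$ has a $\beta$-smooth equivalent norm. Let $f$ be lower semicontinuous, finite at $x$, and bounded below on $[x,Y]+hB_X$ for some $h>0$. If*
$$\lim_{\eta\downarrow0}\ \inf_{Y+\eta B_X}f-f(x)>r,\tag{1}$$
*then for each $\varepsilon>0$ there are $z\in[x,Y]+\varepsilon B_X$ and $z^*\in D_\beta f(z)$ with*
$$r<\langle z^*,y-x\rangle\quad\text{for all }y\in Y.\tag{2}$$

One would prefer to replace (1) by
$$\inf_Yf-f(x)>r.\tag{3}$$
For instance, (3) with $r<0$ is what one knows when $x$ minimizes $f$ over $Y$. Call the pair $(x,Y)$ *exact* for a class of functions if Theorem 0 remains true for that class after this replacement.

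Vanderwerff and Zhu [VZ] showed that some pairs are not exact for lower semicontinuous functions. They deduced this from their counterexample to the strong fuzzy sum rule; another counterexample to that rule is due to Deville and Ivanov [DI]. The pair in [VZ] consists of a ball in the diagonal of $X\times X$ and its centre, and the function takes the value $+\infty$. The inequality has since been extended to abstract subdifferentials [ACL], freed from lower boundedness [LZ], and given a two-set form [HI] and a primal form [HIZ]. Conditions that make infima such as those in (1) and (3) agree, notably uniform continuity and compactness, are studied in [L] and [HKL]. We know of no earlier description of the exact pairs.

Theorem 5 gives such a description in every space to which Theorem 0 applies, and compactness is only part of the answer. Take $Y$ to be the unit ball of an infinite dimensional Hilbert space. Then $(x,Y)$ is exact for continuous functions wherever $x$ lies, but it is exact for lower semicontinuous functions precisely when $\|x\|\le1$. We first construct the counterexamples, which need no smoothness of $X$, and then prove the matching improvements of Theorem 0.

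**Definition.** (a) If $f(z)$ is finite, $\partial_Gf(z)$ is the set of $z^*\in X^*$ such that
$$\langle z^*,v\rangle\le\liminf_{s\downarrow0}\frac{f(z+sv)-f(z)}s\quad\text{for all }v\in X,$$
provided that $\liminf_{u\to z}(f(u)-f(z))/\|u-z\|>-\infty$. In all other cases $\partial_Gf(z)=\emptyset$.

(b) For $y\in Y$ and $\eta\ge0$ put
$$\delta(y)=\operatorname{dist}\Big(\frac{x+y}2,\ X\setminus[x,Y]\Big),\qquad S_\eta=\{y\in Y:\delta(y)\le\eta\}.$$
A sequence $(y_n)$ in $Y$ is *grazing* if $\delta(y_n)\to0$.

Part (a) describes the subdifferential used in [VZ] without test functions. It contains every $D_\beta f(z)$, and also the Fréchet subdifferential. The set $S_0$ can be pictured as the outline of $Y$ seen from $x$. If the drop has empty interior, then $S_0=Y$.

Our first theorem shows that, for a noncompact $Y$ whose drop has empty interior, no continuous bounded data on the drop can force (2). Two devices in its proof are adapted from [VZ]. One is to move in the direction of a nearly maximal coordinate, and the other is to empty a subdifferential by a decrease of square root order.

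**Theorem 1.** *Let $X$ be any Banach space. Suppose that $Y$ is not compact and that $[x,Y]$ has empty interior, and let $c>0$. Then every bounded continuous function $\varphi$ on $[x,Y]$ has a continuous extension $f$ to $X$, bounded on bounded sets, with the following property: whenever $z\in X$ and $z^*\in\partial_Gf(z)$, there is $y\in Y$ with $\langle z^*,y-x\rangle\le-c$.*

*Proof.* After a translation and a dilation we may assume that $x=0$ and $Y\subset B_X$. Write $\Delta=[0,Y]$. By Tietze's theorem we may regard $\varphi$ as a bounded continuous function on $X$. We will lower it along a family of thin tubes that miss $\Delta$.

Since $Y$ is bounded but not totally bounded, there is $\kappa>0$ such that $Y\not\subset F+\kappa B_X$ for every finite dimensional subspace $F$. Choose $y_n\in Y$ inductively at distance at least $\kappa$ from $\operatorname{span}\{y_m:m<n\}$. The Hahn–Banach theorem gives functionals $y_n^*$ with
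$$\|y_n^*\|\le K:=1/\kappa,\qquad\langle y_n^*,y_n\rangle=1,\qquad\langle y_n^*,y_m\rangle=0\quad(m<n).$$
Note that $K\ge1$. The functions
$$q_n(z)=\langle y_n^*,z\rangle-\limsup_{m\to\infty}\langle y_m^*,z\rangle$$
are $2K$-Lipschitz, vanish at $0$, and satisfy
$$q_n(z+ty_n)=q_n(z)+t,\qquad\limsup_{n\to\infty}q_n(z)=0.\tag{4}$$

If $w+ty_n\in\Delta$ with $0\le t\le T$, then $w+Ty_n\in\Delta+T\Delta=(1+T)\Delta$. The sets $(1+T)\Delta-Ty_n$, $T\in\mathbb N$, are closed and have empty interior. By Baire's theorem, for each $n$ the ray $w+[0,\infty)y_n$ misses $\Delta$ for a dense set of points $w$. Such a ray is at positive distance from $\Delta$, because $\Delta$ is closed and bounded.

For $k\ge1$ let $\rho_k=4^{-k}$, and let $V_k$ be a maximal subset of $X$ whose points are at mutual distances at least $\rho_k$. Our indices are the pairs $i=(k,v)$ with $v\in V_k$, and we call $k$ the *level* of $i$. By (4) we can choose $n(i)\ge k$ with $q_{n(i)}(v)>-\rho_k/16$. Next choose $w_i$ so that
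$$\|w_i-v\|<\rho_k/4,\qquad q_{n(i)}(w_i)>-\rho_k/16,$$
and the ray $w_i+[0,\infty)y_{n(i)}$ misses $\Delta$. The points $w_i$ of level $k$ are more than $\rho_k/2$ apart, and every point of $X$ is within $2\rho_k$ of one of them. Finally, let $\sigma_i>0$ be smaller than both $\rho_k/(32K)$ and the distance from this ray to $\Delta$.

Let $\omega(s)=s/(1-s)$ for $0\le s<1$, and $\omega(s)=+\infty$ for $s\ge1$. For an index $i$ of level $k$ and for $t\ge0$, set
$$a_i=\inf\{\varphi(u):\|u-w_i\|\le2\rho_k\}-2^{-k},$$
$$g_{i,t}(z)=a_i-ct+\omega\big(\|z-w_i-ty_{n(i)}\|/\sigma_i\big).$$
For fixed $i$, the map $(t,z)\mapsto g_{i,t}(z)$ is continuous into $(-\infty,+\infty]$. Define
$$f=\min\Big\{\varphi,\ \inf_{i,t}g_{i,t}\Big\}.$$
Then $f$ is upper semicontinuous, and $f=\varphi$ on $\Delta$ because every $g_{i,t}$ is infinite there. If $i$ has level $k$ and $g_{i,t}(z)<\infty$, then (4) gives
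$$t=q_{n(i)}(w_i+ty_{n(i)})-q_{n(i)}(w_i)\le q_{n(i)}(z)+\rho_k/8.\tag{5}$$
In particular $t\le2K\|z\|+1$. Hence $f$ is finite and bounded on bounded sets.

We claim that if $z_j\to z$ and $g_{i_j,t_j}(z_j)<\infty$ for all $j$, then along a subsequence one of the following holds:

(A) $g_{i_j,t_j}(z_j)\to g_{i,t}(z)$ for some $i$ and $t$;

(B) $\liminf_jg_{i_j,t_j}(z_j)\ge\varphi(z)$.

By (5) the numbers $t_j$ are bounded, so we may assume that $t_j\to t$. If some index occurs infinitely often, we obtain (A). Otherwise we may assume that the indices are distinct.

Suppose that infinitely many of them have the same level $k$. Along a subsequence of these, $n(i_j)$ either equals a constant $n$ or tends to infinity. In the first case
$$\limsup_j\|w_{i_j}-(z-ty_n)\|\le\rho_k/32.$$
In the second case (4) and (5) give $t\le\rho_k/8$, so that
$$\limsup_j\|w_{i_j}-z\|\le\rho_k/8+\rho_k/32.$$
Either way, infinitely many points $w_i$ of level $k$ lie in a ball of radius $\rho_k/4$, which is impossible.

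Thus the levels tend to infinity, and so does $n(i_j)$. Now (4) and (5) give $t_j\to0$. Hence $w_{i_j}\to z$ and $a_{i_j}\to\varphi(z)$. This yields (B) and proves the claim.

To see that $f$ is lower semicontinuous, suppose that $z_j\to z$ and $f(z_j)<\alpha<f(z)$. Since $\alpha<\varphi(z)$, for large $j$ there are $i_j,t_j$ with $g_{i_j,t_j}(z_j)<\alpha$. Each of (A) and (B) then gives $f(z)\le\alpha$, a contradiction. Therefore $f$ is continuous.

It remains to examine the subgradients. If $f(z)=\varphi(z)$, then for every $k$ there is an index $i$ of level $k$ with $\|w_i-z\|\le2\cdot4^{-k}$. For this index
$$f(w_i)\le a_i\le f(z)-2^{-k},$$
so $\partial_Gf(z)$ is empty. If $f(z)<\varphi(z)$, apply the claim with $z_j=z$ to a sequence for which $g_{i_j,t_j}(z)\to f(z)$. Alternative (B) is excluded, so $f(z)=g_{i,t}(z)$ for some $i$ and $t$. Consequently, for all $s\ge0$,
$$f(z+sy_{n(i)})\le g_{i,t+s}(z+sy_{n(i)})=f(z)-cs.$$
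Every $z^*\in\partial_Gf(z)$ therefore satisfies $\langle z^*,y_{n(i)}\rangle\le-c$. □

If only lower semicontinuity is required, a single grazing sequence can supply an example, even when the drop has interior points. Bracketed words in the statements below are to be either all included or all omitted.

**Theorem 2.** *Let $X$ be any Banach space, and let $c,d>0$. Suppose that some grazing sequence has no [weakly] convergent subsequence. Then there is a [weakly] lower semicontinuous function $f$, bounded below on $X$, such that:*

*(a) $f(x)=0$ and $f=+\infty$ on $[x,Y]\setminus\{x\}$;*

*(b) whenever $\|z-x\|\le d$ and $z^*\in\partial_Gf(z)$, there is $y\in Y$ with $\langle z^*,y-x\rangle\le-c$.*

*Proof.* Take $x=0$ and $\Delta=[0,Y]$, and let $\tau$ be the norm or the weak topology, as appropriate. Passing to a subsequence, we obtain a grazing sequence $(y_n)$ with no $\tau$-cluster point. In the weak case this uses the Eberlein–Šmulian theorem. We may assume that $\|y_n\|\ge\kappa>0$ for all $n$.

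Let $T=\max\{1,(d+2)/\kappa\}$. Choose $p_n\to0$ with $y_n/2+p_n\notin\Delta$, and put $w_n=2Tp_n$. We may assume that $\|w_n\|\le1$. For $0\le t\le T$ we have
$$\frac{y_n}2+p_n=\frac1{2T}(w_n+ty_n)+\Big(1-\frac1{2T}\Big)\frac{T-t}{2T-1}\,y_n.$$
Since $\frac{T-t}{2T-1}y_n\in\Delta$ and $\Delta$ is convex, the segment $w_n+[0,T]y_n$ misses $\Delta$. In particular $w_n\ne0$.

In $X\times\mathbb R$, with the topology $\tau$ on $X$, consider the closed sets $E_0=\{0\}\times[0,\infty)$ and
$$E_n=\big\{(w_n+ty_n,a):0\le t\le T,\ a\ge-ct-\|w_n\|^{1/2}\big\},\qquad n\ge1.$$
Their union $E$ is closed. Otherwise some $(z,a)\notin E$ would be the limit of a net $(w_{n_\alpha}+t_\alpha y_{n_\alpha},a_\alpha)\in E_{n_\alpha}$ with $n_\alpha\to\infty$ and $t_\alpha\to t$. If $t>0$, then $z/t$ is a $\tau$-cluster point of $(y_n)$. If $t=0$, then $(z,a)\in E_0$. Both are impossible.

Hence $E$ is the epigraph of a $\tau$-lower semicontinuous function $f\ge-cT-1$, which satisfies (a). Since $f(w_n)\le-\|w_n\|^{1/2}$, the set $\partial_Gf(0)$ is empty.

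Now let $0<\|z\|\le d$ and $f(z)<\infty$. Then $(z,f(z))\in E_n$ for some $n\ge1$, say with $z=w_n+ty_n$. Here $t<T$, because $\|w_n+Ty_n\|>d$. It follows that $f(z+sy_n)\le f(z)-cs$ for $0\le s\le T-t$, which proves (b). □

We turn to the positive results. Theorem 0, read contrapositively, produces points close to $Y$ at which $f$ is small. Applying it repeatedly gives an approximate trajectory, an object familiar from [LZ]. The next lemma shows that a trajectory starting inside the drop can be made to end in $Y$ itself, because a small multiple of an interior point can absorb all the errors.

**Lemma 3.** *Assume that $X$ has a $\beta$-smooth equivalent norm, and let $x=0$ and $\Delta=[0,Y]$. Let $f$ be lower semicontinuous and bounded below on $\Delta$. Suppose that (2) fails for all $z\in\operatorname{int}\Delta$ and $z^*\in D_\beta f(z)$. If $y_0\in Y$, $u\in\operatorname{int}\Delta$, $\theta\ge0$, $s>0$ and $\theta+s\le1$, then*
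$$\inf_Yf\le f(\theta y_0+su)+(1-\theta)r+s|r|.$$

*Proof.* Put $z_0=\theta y_0+su$ and assume, as we may, that $f(z_0)<\infty$. Fix $\gamma>0$, choose $\rho>0$ with $u+\rho B_X\subset\Delta$, and let $s_k=2^{-k}s$. Starting with $\theta_0=\theta$, we construct points at which $f$ is finite, of the form
$$z_k=\theta_ky_k+s_ku,\qquad y_k\in Y,\quad\theta_k\ge0,\quad t_k:=1-\theta_k-s_k\ge0.$$

Given $z_k$, the drop of the pair $(z_k,z_k+t_kY)$ is $z_k+t_k\Delta$, and
$$z_k+t_k\Delta+s_k\rho B_X=\theta_ky_k+t_k\Delta+s_k(u+\rho B_X)\subset\Delta.$$
Suppose that $t_k>0$, and consider Theorem 0 for this pair, with $t_kr$ in place of $r$ and $h=\varepsilon=s_k\rho/2$. Its conclusion is false by hypothesis, so (1) fails for these data. Hence there are $y\in Y$ and $e\in\rho B_X$ such that
$$z_{k+1}:=z_k+t_ky+s_{k+1}e\quad\text{satisfies}\quad f(z_{k+1})\le f(z_k)+t_kr+2^{-k-1}\gamma.\tag{6}$$
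If $t_k=0$, then (6) holds with $e=0$ and any $y\in Y$.

Since $u+e\in\Delta$, we can write $u+e=\lambda y'$ with $0\le\lambda\le1$ and $y'\in Y$. Then
$$z_{k+1}=\theta_ky_k+t_ky+\lambda s_{k+1}y'+s_{k+1}u.$$
By the convexity of $Y$ this point has the required form, with
$$\theta_{k+1}=1-s_k+\lambda s_{k+1},\qquad t_{k+1}=(1-\lambda)s_{k+1}\in[0,s_{k+1}].$$

It follows that $T=\sum_{k\ge0}t_k$ lies between $1-\theta-s$ and $1-\theta$. By (6) the sequence $(z_k)$ is Cauchy. Its limit $z$ belongs to $Y$, because $\theta_k\to1$ and $s_k\to0$. Lower semicontinuity now gives
$$f(z)\le f(z_0)+Tr+\gamma\le f(z_0)+(1-\theta)r+s|r|+\gamma.$$
Since $\gamma$ was arbitrary, the lemma follows. □

As a consequence, $Y$ has to be enlarged only along its outline. When the drop has interior points and $f$ is continuous at $x$, neither $Y$ nor the drop has to be enlarged.

**Theorem 4.** *Assume that $X$ has a $\beta$-smooth equivalent norm.*

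*(a) Theorem 0 remains true when (1) is weakened to*
$$\lim_{\eta\downarrow0}\ \inf_{Y\cup(S_\eta+\eta B_X)}f-f(x)>r.\tag{7}$$

*(b) Suppose that $[x,Y]$ has nonempty interior. Let $f$ be lower semicontinuous, bounded below on $[x,Y]$, and finite and continuous at $x$. If (3) holds, then (2) holds for some $z\in\operatorname{int}[x,Y]$ and $z^*\in D_\beta f(z)$.*

*Proof.* Normalize so that $x=0$ and $f(0)=0$, and write $\Delta=[0,Y]$. In each part we suppose that the conclusion fails, so that Lemma 3 applies.

For (b), take $\theta=0$ in the lemma and let $s\downarrow0$. This gives $\inf_Yf\le r$, contrary to (3).

For (a), fix $\eta>0$ and let $0<s<1/2$. The drop of the pair $(0,(1-s)Y)$ lies in $\Delta$, so the conclusion of Theorem 0 fails for this pair and the number $(1-s)r$. Hence there is a point
$$z=(1-s)y+se,\qquad y\in Y,\quad\|e\|<\eta,$$
with $f(z)\le(1-s)r+s$.

If $y\in S_\eta$, then $z\in S_\eta+\eta B_X$, provided that $s$ is small in terms of $\eta$ and $Y$. If $y\notin S_\eta$, then $u=y/2+e$ is interior to $\Delta$ and $z=(1-3s/2)y+su$. In that case Lemma 3 gives
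$$\inf_Yf\le(1-s)r+s+\tfrac32sr+s|r|.$$
In both cases the infimum of $f$ over $Y\cup(S_\eta+\eta B_X)$ is at most $r+s(1+2|r|)$. Letting first $s$ and then $\eta$ tend to $0$ contradicts (7). □

These results together give the classification.

**Theorem 5.** *Assume that $X$ has a $\beta$-smooth equivalent norm.*

*(a) The pair $(x,Y)$ is exact for continuous functions if and only if $Y$ is compact or $[x,Y]$ has nonempty interior.*

*(b) It is exact for [weakly] lower semicontinuous functions if and only if every grazing sequence has a [weakly] convergent subsequence.*

*(c) If $x\notin Y$, or if $Y$ has empty interior, then the condition in (b) holds if and only if $Y$ is [weakly] compact.*

*Proof.* If the condition in (a) fails, use Theorem 1 with $\varphi=0$ and $c=1$. If the condition in (b) fails, use Theorem 2 with $c=1$ and with $d$ so large that $[x,Y]+B_X\subset x+dB_X$. In both cases (3) holds with $r=-1$, while the conclusion of Theorem 0 fails for $\varepsilon=1$.

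Next assume the condition in (b), and let $f$ be [weakly] lower semicontinuous. By Theorem 4(a), it suffices to show that the limit in (7) equals $\inf_Yf$. If it does not, there are a number $\alpha<\inf_Yf$ and points $y_n\in S_{1/n}$ and $z_n\in X$ with $\|z_n-y_n\|\le1/n$ and $f(z_n)<\alpha$. A subsequence of $(y_n)$ converges [weakly] to some $y\in Y$. Then $f(y)\le\alpha$, a contradiction. This proves (b). Sufficiency in (a) follows from (b) when $Y$ is compact, and from Theorem 4(b) when the drop has interior points.

In (c), [weak] compactness of $Y$ implies the condition in (b). Conversely, assume that condition. If $x\in Y$ and $Y$ has empty interior, then every sequence in $Y$ is grazing, and we are done. So let $x=0\notin Y$; we may assume that $\dim X\ge2$. Choose $\ell\in X^*$ and $b$ with $1\le\ell\le b$ on $Y$, and choose $v\ne0$ with $\ell(v)=0$. The set
$$Q=\{y/\ell(y):y\in Y\}=[0,Y]\cap\{\ell=1\}$$
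is closed, bounded and convex. Each of its points lies on a maximal segment of $Q$ parallel to $v$, possibly a degenerate one.

If $y/\ell(y)$ is an endpoint of such a segment, then $y\in S_0$. Otherwise $y/2\pm tv\in[0,Y]$ for some $t>0$, and normalizing shows that both points $(y\pm2tv)/\ell(y)$ belong to $Q$. Consequently
$$Y\subset[1,b]\,Q\subset[0,b]\,S_0+[0,b]\,S_0.$$
Every sequence in $S_0$ is grazing, so every sequence in $Y$ has a [weakly] convergent subsequence. Thus $Y$ is [weakly] compact. □

To illustrate, let $X$ be infinite dimensional with a $\beta$-smooth equivalent norm, let $Y=B_X$, and consider lower semicontinuous functions. If $\|x\|<1$, there are no grazing sequences and the pair is exact. If $\|x\|>1$, it is not exact, and it becomes exact for weakly lower semicontinuous functions precisely when $X$ is reflexive. If $\|x\|=1$, the grazing sequences are those with $\|x+y_n\|\to2$. Exactness is then equivalent to compact local uniform rotundity of the norm at $x$ (see [PK]). It holds at every unit vector of $\ell_p$, $1<p<\infty$, and at no unit vector of $c_0$.

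For continuous functions, codimension is decisive. In the same space $X$, let $Y$ be the unit ball of an infinite dimensional closed proper subspace $H$. Then $(x,Y)$ is exact for continuous functions if and only if $H$ is a hyperplane and $x\notin H$.

We finish with an application to multiplier rules. Let $C$ be a closed convex set, let $N(C,u)$ be its normal cone at $u$, and suppose that $f$ has a finite local minimum over $C$ at $x\in C$. Consider the following strong fuzzy rule, which includes approximate complementary slackness.

(M) For every $\varepsilon>0$ there are $z\in x+\varepsilon B_X$, $u\in C\cap(x+\varepsilon B_X)$, $z^*\in D_\beta f(z)$ and $u^*\in N(C,u)$ such that
$$\|z^*+u^*\|\le\varepsilon,\qquad\langle u^*,u-x\rangle\le\varepsilon.$$

**Theorem 6.** *Assume that $X$ has a $\beta$-smooth equivalent norm. Let $C$ be closed and convex, let $x\in C$, and put $Y=C\cap(x+B_X)$. Among functions with a finite local minimum over $C$ at $x$:*

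*(a) rule (M) holds for all continuous ones if and only if $Y$ is compact or $C$ has nonempty interior;*

*(b) rule (M) holds for all lower semicontinuous ones if and only if every grazing sequence for $(x,Y)$ has a convergent subsequence.*

*Proof.* Take $x=0$. Then $[0,Y]=Y$, and $Y$ has interior points exactly when $C$ does. The stated conditions are therefore those of Theorem 5, and they are unchanged when $Y$ is replaced by $sY$ with $s>0$.

Assume the relevant condition, and let $0<\eta<1$. For small $s$, the function $f$ is bounded below on $2sB_X$ and $0$ minimizes it over $sY$. Apply Theorem 5 to $(0,sY)$ with $r=-s\eta^2$. We obtain $z\in2sB_X$ and $z^*\in D_\beta f(z)$ with
$$\langle z^*,y\rangle>-\eta^2\quad\text{for all }y\in Y.$$
In other words, $-z^*$ is an $\eta^2$-subgradient at $0$ of the indicator function of $Y$. The Brøndsted–Rockafellar theorem [P] gives $u\in Y$ and $u^*\in N(Y,u)$ with $\|u\|\le\eta$ and $\|z^*+u^*\|\le\eta$. Since $\|u\|<1$, we have $N(Y,u)=N(C,u)$. Moreover,
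$$\langle u^*,u\rangle=\langle z^*+u^*,u\rangle-\langle z^*,u\rangle\le2\eta^2.$$
Taking $s$ and $\eta$ small proves (M).

Conversely, the functionals in (M) satisfy, for every $y\in Y$,
$$\langle z^*,y\rangle=\langle z^*+u^*,y\rangle-\langle u^*,y-u\rangle-\langle u^*,u\rangle\ge-2\varepsilon.$$
For $\varepsilon<1/2$ this is impossible for the function of Theorem 1 with $\varphi=0$ and $c=1$. It is also impossible for the function of Theorem 2 with $c=d=1$. □

When $C$ is a cone and $x=0$, we always have $\langle u^*,u\rangle=0$. Rule (M) is then exactly the strong fuzzy sum rule considered in [VZ], applied to $f$ and the indicator function of $C$.

**Corollary 7.** *Assume that $X$ has a $\beta$-smooth equivalent norm, and let $C$ be a closed convex cone. Among functions with a finite local minimum over $C$ at $0$, the strong fuzzy rule holds:*

*(a) for all continuous ones if and only if $C\cap B_X$ is compact or $C$ has nonempty interior;*

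*(b) for all lower semicontinuous ones if and only if $C\cap B_X$ is compact or $C=X$.*

*Proof.* Part (a) and sufficiency in (b) follow from Theorem 6. For necessity in (b), Theorem 5(c) handles cones with empty interior. So suppose that $C\ne X$ and $u+\rho B_X\subset C$ for some $u$ and some $\rho>0$.

Let $\Gamma$ be the boundary of $C$. Every sequence in $\Gamma\cap B_X$ is grazing, so Theorem 6(b) shows that bounded subsets of $\Gamma$ are relatively compact. For $v\in B_X$ we have $v+u/\rho\in C$. On the other hand $v-2u/\rho\notin C$, since otherwise $C$ would contain $\rho v/2+\rho B_X$, which is a neighborhood of $0$. Hence $v+tu\in\Gamma$ for some $t$ with $|t|\le2/\rho$.

Thus $B_X$ lies in the sum of a compact set and a segment. It follows that $X$ is finite dimensional, and $C\cap B_X$ is compact. □

In particular, the strong rule fails for some continuous objective on the positive cone of $\ell_2$, and on that of $L_2[0,1]$. On a closed half-space of either space it holds for every continuous objective, but fails for some lower semicontinuous one.
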